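\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\bar E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Limits of the higher order analysis of nonconvex $L_q$ regularization under block dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the replica symmetric small-noise analysis of $L_q$-regularized least squares, $0\le q<1$, can be taken. The design is Gaussian with a block diagonal covariance of fixed block size, $n/p\to\delta$, and the noise is Gaussian with variance $\sigma^2$. The signal has i.i.d.\ entries whose nonzero values are bounded and bounded away from zero. We consider tunings under which a support error has a small predicted probability $\gamma$ and the risk is $O(\sigma^2)$, and we give sufficient conditions for the latter. We prove that the optimal value exceeds its replica prediction by $\sigma^2\gamma^{3+o(1)}$, as $p\to\infty$ and then $\sigma\to0$. Thus the prediction is correct through second order in $\gamma$ and wrong at third order. The predicted risk is accurate to $\sigma^2\gamma^{3/2-o(1)}$. For $q=0$ this gives the exact exponent of the second dominant term of the risk. For blocks of size two and signals of both signs, the best exponent changes form at correlation $23-16\sqrt2$. It improves the exponent of Huang, Zeng and Yang at moderate correlation, and shows that theirs cannot hold at correlation $0.99$ or above.
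\end{abstract}

\section{Introduction}

Suppose that a sparse vector $\beta_0\in\R^p$ is observed through $y=X\beta_0+w$, where $X\in\R^{n\times p}$ is known and $w$ is noise of variance $\sigma^2$. The $L_q$-regularized least squares (LQLS) estimator is a global minimizer
\begin{equation}\label{lqls}
\hat\beta\in\argmin_{\beta\in\R^p}\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_q^q .
\end{equation}
We treat the nonconvex range $0\le q<1$. For $q=0$ the penalty counts the nonzero entries.

Let $n/p\to\delta$, and let a fraction $\epsilon$ of the entries of $\beta_0$ be nonzero. The replica method predicts that $\hat\beta$ behaves like a thresholding rule applied to $\beta_0$ in Gaussian noise (Rangan et al., 2012). Zheng et al.\ (2017) expanded the predicted risk for small $\sigma$ under independent designs. Huang, Zeng and Yang (2022), abbreviated HZY, extended the prediction to correlated designs and computed the second dominant term for a block diagonal covariance. This term comes from balancing the penalty against rare errors in the selected support. For $q=0$ they give only an upper bound on it.

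For convex penalties such expansions are theorems (Weng et al., 2018). For $q<1$ their status is less clear. Kabashima et al.\ (2009) found the replica symmetric solution for $q=0$ to be unstable in the sense of de Almeida and Thouless (1978). Bereyhi et al.\ (2017) computed a one-step symmetry breaking correction, also by the replica method. On the rigorous side, Vilucchio et al.\ (2025) proved the replica formula for nonconvex problems that have Lipschitz thresholding maps and satisfy a stability condition. This excludes (\ref{lqls}), whose thresholding map jumps. Liu et al.\ (2026) allow such jumps in the state evolution of a message passing algorithm. Some error in the prediction for (\ref{lqls}) is therefore expected, but these works do not determine its size. The size is what matters for higher order analysis, because the jumps that cause the error also produce the second dominant term.

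Our results hold for block diagonal covariances, Gaussian noise, and nonzero signal values that are bounded and bounded away from zero. Statements about $\hat\beta$ concern the regular, stable tunings of Section 2, where stable means that the risk is $O(\sigma^2)$. Let $\gamma$ be the predicted probability of a support error, on a logarithmic scale.
\begin{enumerate}
\item The optimal value of (\ref{lqls}), divided by $n$, exceeds the prediction by $\sigma^2\gamma^{3+o(1)}$. The predicted value of $\|\hat\beta\|_q^q/p$, integrated over $\lambda$, is wrong by the same order.
\item The predicted risk has error at most $\sigma^2\gamma^{3/2-o(1)}$. For $q=0$ we deduce the exact exponent of the second dominant term, for blocks of any fixed size.
\item For the blocks of size two studied by HZY, we find the best possible constant in their bound for $q=0$.
\end{enumerate}

Section 2 describes the setting and the prediction. Section 3 gives the size of its error. Section 4 treats the second dominant term for $q=0$, and Section 5 compares the constants numerically. Section 6 lists open questions. All proofs are in the Appendix.

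\section{Replica prediction for the LQLS estimator}

The following conditions hold throughout.
\begin{enumerate}
\item $p=bN\to\infty$ and $n/p\to\delta$. The matrix $\Sigma$ is block diagonal, with $N$ copies of a fixed positive definite $b\times b$ matrix $\Sigma_0$ whose diagonal entries equal one.
\item The entries of $\beta_0$ are i.i.d.\ with law $(1-\epsilon)\delta_0+\epsilon G$, where $0<\epsilon<\min(1,\delta)$. The support of $G$ is compact, and $\mu=\min\{|u|:u\in\supp G\}>0$.
\item The rows of $X$ are i.i.d.\ $N(0,\Sigma/n)$, $w\sim N(0,\sigma^2I)$, and $X,w,\beta_0$ are independent.
\end{enumerate}
The standard Gaussian design is the case $b=1$. We write w.h.p.\ for ``with probability tending to one as $p\to\infty$ at fixed $\sigma$''. Other limits refer to $\sigma\to0$. Put $\theta_0=1-\epsilon/\delta$ and $\|v\|_\Sigma^2=v^T\Sigma v$. Let $B$ be one block of $\beta_0$. It takes values in $\cS=(\{0\}\cup\supp G)^b$.

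The block thresholding map is
\[
\eta_q(v,\alpha)=\argmin_{\beta\in\R^b}\ \tfrac12\|\beta-v\|_{\Sigma_0}^2+\alpha\|\beta\|_q^q .
\]
When $b=1$, zero is a minimizer exactly when $|v|\le C_q\alpha^{1/(2-q)}$, where $C_q=(2-q)[2(1-q)]^{(q-1)/(2-q)}$. A nonzero minimizer has magnitude at least $[2(1-q)\alpha]^{1/(2-q)}$ (Zheng et al., 2017).

Proposition 1 of HZY predicts that a block of $\hat\beta$ is distributed as $\hat B=\eta_q(B+\tau_\star\Sigma_0^{-1/2}z,\lambda/\theta)$, where $z\sim N(0,I_b)$ and
\begin{equation}\label{rs}
\tau_\star^2=\sigma^2+\frac{E\|\hat B-B\|_{\Sigma_0}^2}{\delta b},\qquad
\theta=1-\frac{E\,z^T\Sigma_0^{1/2}\hat B}{\delta b\,\tau_\star}.
\end{equation}
The second equation takes the derivative of $\eta_q$ in the weak sense, so that its jumps count. This is the form produced by the saddle point equations; see equation (28) of Bereyhi et al.\ (2017). Let $F_p$ be the minimum in (\ref{lqls}) divided by $n$, and let $R_p=\|\hat\beta-\beta_0\|_\Sigma^2/p$. The predictions for $\|\hat\beta\|_q^q/p$, $F_p$ and $R_p$ are
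\[
M_\star=\frac{E\|\hat B\|_q^q}{b},\qquad
F_\star=\frac{\theta^2\tau_\star^2}{2}+\frac{\lambda M_\star}{\delta},\qquad
R_\star=\delta(\tau_\star^2-\sigma^2).
\]

For $q=0$, the thresholding map selects the set $T$ that minimizes
\[
\cL_T(v)=\tfrac12\min_{\supp\beta\subset T}\|\beta-v\|_{\Sigma_0}^2+\alpha|T|.
\]
The smallest perturbation that causes a selection error has size
\[
\Delta(\alpha)=\inf\big\{\|v-B\|_{\Sigma_0}:\ B\in\cS,\ \cL_T(v)<\cL_{\supp B}(v)\text{ for some }T\big\}.
\]
The error regions scale with $\sqrt\alpha$, so $\Delta$ is continuous. Also $\Delta(\alpha)\le\sqrt{2\alpha}$, and $\Delta(\alpha)>0$ exactly when $0<\alpha<\bar\alpha$, where
\[
\bar\alpha=\min\Big\{\frac{\|\beta-B\|_{\Sigma_0}^2}{2(\|B\|_0-\|\beta\|_0)}:\ B\in\cS,\ \|\beta\|_0<\|B\|_0\Big\}.
\]
We call the following tunings \emph{regular} and attach an error level $\gamma$ to each:
\begin{align*}
q=0:&\quad \lambda=\theta_0\alpha, && \gamma=\exp\Big(-\frac{\theta_0\Delta(\alpha)^2}{2\sigma^2}\Big), && 0<\alpha<\bar\alpha;\\
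0<q<1:&\quad \lambda=\theta_0\Big(\frac{2s\,\sigma^2\log(1/\sigma)}{\theta_0C_q^2}\Big)^{1-q/2}, && \gamma=\sigma^s, && 0<s\le2-q.
\end{align*}
Here $\alpha$ and $s$ do not depend on $\sigma$. In both cases $\hat B$ has the wrong support with probability $\gamma^{1+o(1)}$. To leading order, the tuning that HZY select for $0<q<1$ is $s=2-2q$.

A tuning is \emph{stable} if there is a constant $K$ such that, for all small $\sigma$, w.h.p.\ every minimizer has $R_p\le K\sigma^2$. Without this property even the first dominant term of the prediction is wrong.

\begin{proposition}\label{p1}
Let the tuning be regular and let $\sigma$ be small.

(a) System (\ref{rs}) has exactly one solution with $(\tau_\star^2/\sigma^2,\theta)$ in a fixed small neighborhood of $(1/\theta_0,\theta_0)$. This solution converges to that point.

(b) The tuning is stable in each of the following cases:
\begin{enumerate}
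\item[(i)] $q=0$, $\delta>\epsilon$ is arbitrary, and $\alpha$ is below a positive constant depending on $\delta,\epsilon,\mu,\Sigma_0$;
\item[(ii)] $\delta\ge C\epsilon\log(e/\epsilon)$, where $C$ depends only on $q$, $\Sigma_0$ and, if $q=0$, on $\alpha/\bar\alpha$;
\item[(iii)] $0<q<1$ and $\delta>1$.
\end{enumerate}
\end{proposition}

All starred quantities below refer to the solution in (a), which is the low-noise solution used in higher order analysis.

\section{Accuracy of the prediction for $0\le q<1$}

Our main result identifies the order at which the prediction fails.

\begin{proposition}\label{p2}
Let $0\le q<1$ and let the tuning be regular and stable. For every $\omega>0$ and all sufficiently small $\sigma$, w.h.p.
\[
\sigma^2\gamma^{3+\omega}\le F_p-F_\star\le\sigma^2\gamma^{3-\omega}.
\]
The upper bound does not require stability.
\end{proposition}

For $0<q<1$ and $s=2-2q$, the error is $\sigma^{8-6q+o(1)}$. Hence no expansion of $F_\star$, however many terms it has, describes $F_p$ beyond this finite power of $\sigma$. For $q=0$, the exponent of the error is three times that of a support error. By Proposition \ref{p1}(b)(i), the result for $q=0$ applies at every $\delta>\epsilon$ when $\lambda$ is small.

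The power three can be explained as follows. Two near-minimizers at normalized squared distance $d$ see effective noises that differ by about $\sqrt d$. This difference moves a fraction $\gamma\sqrt d$ of the blocks across a jump of $\eta_q$. Consistency requires $d\approx\gamma\sqrt d$, so $d\approx\gamma^2$. Each of these undecided blocks changes the objective by about $\sqrt d$, and the total is $d^{3/2}\approx\gamma^3$.

As in Vilucchio et al.\ (2025), the proof uses a Gaussian comparison for the lower bound and message passing for the upper bound. Here both must be refined. The inequality of Gordon (1988) gives only $F_\star$. We add one step of symmetry breaking, in the spirit of Guerra (2003), Toninelli (2002) and Stojnic (2013). The remainder of this interpolation has no sign, and we control it by a restricted eigenvalue bound. For the upper bound we smooth $\eta_q$, as Zheng et al.\ (2017) did. We choose the positive bandwidth that leaves (\ref{rs}) unchanged, round at random, and refit on the decided blocks.

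The error is also visible in $\hat\beta$ itself.

\begin{proposition}\label{p3}
Let $\lambda_1<\lambda_2$ be regular stable tunings with different values of $\Delta(\alpha)$ if $q=0$, or of $s$ if $q>0$. Let $\gamma$ be the larger of their error levels. For every $\omega>0$ and all sufficiently small $\sigma$, w.h.p.
\[
\sigma^2\gamma^{3+\omega}\le\Big|\int_{\lambda_1}^{\lambda_2}\Big(\frac{\|\hat\beta(\lambda)\|_q^q}{p}-M_\star(\lambda)\Big)d\lambda\Big|\le\sigma^2\gamma^{3-\omega}.
\]
In particular, the empirical law of the blocks of $\hat\beta(\lambda)$ cannot converge in probability to the law of $\hat B$ for almost every $\lambda\in[\lambda_1,\lambda_2]$.
\end{proposition}

\section{The risk and its second dominant term for $q=0$}

Although the prediction is not exact, its error is small enough to determine the second dominant term. Put $\mu_\star=\max_\alpha\Delta(\alpha)$. As in HZY, let $\tau_l$ be the lowest solution of the optimally tuned equation
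\[
\tau^2=\sigma^2+\frac1{\delta b}\inf_{\alpha>0}E\|\eta_0(B+\tau\Sigma_0^{-1/2}z,\alpha)-B\|_{\Sigma_0}^2 .
\]

\begin{proposition}\label{p4}
(a) Let $0\le q<1$ and let the tuning be regular and stable. For every $\omega>0$ and all sufficiently small $\sigma$, w.h.p.\ $|R_p-R_\star|\le\sigma^2\gamma^{3/2-\omega}$. If $q=0$, then also w.h.p.
\[
\gamma^{1+\omega}\le R_p-\frac{\delta\epsilon}{\delta-\epsilon}\sigma^2\le\gamma^{1-\omega}.
\]
(b) For every $\delta>\epsilon$,
\[
\tau_l^2=\frac{\delta}{\delta-\epsilon}\sigma^2+\exp\Big(-\frac{\theta_0\mu_\star^2+o(1)}{2\sigma^2}\Big).
\]
\end{proposition}

Thus no regular stable tuning gives the estimator a constant larger than $\mu_\star$ in the exponent. Under condition (ii) of Proposition \ref{p1}(b), applied to a maximizer of $\Delta$, the estimator attains $\mu_\star$.

\begin{proposition}\label{p5}
Let $\Sigma_0=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$ with $0\le\rho<1$, and let $\mu_2^2=\min\{u^2+v^2+2\rho uv:u,v\in\supp G\}$. Then
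\[
\mu_\star=\min\big\{\tfrac12\mu\sqrt{1-\rho^2},\ (\sqrt2-1)\mu_2\big\}.
\]
If $G$ is supported on positive values, then $\mu_\star=\frac12\mu\sqrt{1-\rho^2}$. If $\pm\mu\in\supp G$, the same formula holds for $\rho\le23-16\sqrt2\approx0.373$, and $\mu_\star=(2-\sqrt2)\mu\sqrt{1-\rho}$ for larger $\rho$.
\end{proposition}

In the second regime, the limiting error is to drop two coefficients of opposite sign together. This cancellation is known to harm subset selection under Hamming loss with rare signals, where closely related two-variable calculations appear (Ji and Jin, 2012; Jin et al., 2014). Proposition \ref{p4} shows that it also governs the risk of the global minimizer at linear sparsity.

\section{Numerical comparison}

Let $\phi$ be the standard normal density. Proposition 4 of HZY asserts that $\tau_l^2-\sigma^2/\theta_0=o(\phi(\tilde\mu\sqrt{\theta_0}/\sigma))$ for every $\tilde\mu$ below
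\[
\mu_H=\tfrac12\big(2-\rho-\sqrt{1-\rho^2}\big)\sqrt{1-\rho^2}\,\mu .
\]
By Proposition \ref{p4}(b), this estimate is true for $0<\tilde\mu<\mu_\star$ and false for $\tilde\mu>\mu_\star$. The table evaluates the closed forms at $\mu=1$.

\begin{center}
\begin{tabular}{l|ccccccc}
$\rho$&0&0.3&0.5&0.7&0.9&0.99&0.999\\ \hline
$\mu_H$&0.5&0.356&0.275&0.209&0.145&0.0613&0.0214\\
$\mu_\star$, both signs&0.5&0.477&0.414&0.321&0.185&0.0586&0.0185\\
$\mu_\star$, positive signal&0.5&0.477&0.433&0.357&0.218&0.0705&0.0224
\end{tabular}
\end{center}

At $\rho=0.7$ the true exponent is more than twice the earlier one. When $\pm\mu\in\supp G$, the ratio $\mu_H/\mu_\star$ increases on $[1/\sqrt2,1)$. The earlier bound therefore fails for all $\rho\ge0.99$. One example is $G$ uniform on $[-2,-1]\cup[1,2]$.

\section{Discussion}

For regular stable tunings, the replica symmetric value of (\ref{lqls}) is correct through second order in the support error probability and no further. For the risk we have proved only the upper bound $\sigma^2\gamma^{3/2-o(1)}$ on the error, and we do not know its true order. We have also not identified the factor $\gamma^{o(1)}$ in Proposition \ref{p2}, or the exact range of stable tunings. Finally, the proofs use the block structure, and an extension to general well-conditioned covariances remains open.

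\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

Fix a small $\omega>0$. Positive constants $c,C$ may depend on $\omega$ and on the fixed parameters, but not on $\sigma$ or $p$. The constant in $O(\omega)$ is absolute, so it suffices to prove the propositions with $O(\omega)$ in place of $\omega$. We always take $\sigma$ small, and we condition on $\beta_0$. Put
\[
t=\sqrt{2\log(1/\gamma)},\quad \tau_0=\theta_0^{-1/2},\quad \nu_0=\theta_0^{1/2},\quad \lambda'=\lambda\sigma^{q-2},\quad \ell=\lambda1_{\{q>0\}},\quad \bE=\frac{E}{\delta b}.
\]
Regularity gives $\lambda'\asymp t^{2-q}$, $\sigma t\le C$, $\ell\le\gamma^{1-\omega}$ and $t\ell/\sigma\to0$. Powers of $t$ can be absorbed into $\gamma^{-\omega}$. The vectors $z,\zeta$ are independent and standard Gaussian.

\subsection{Proof of Proposition \ref{p1}}

Let $A=X\Sigma^{-1/2}$, $\bar w=w/\sigma$ and $h=\Sigma^{1/2}(\beta-\beta_0)/\sigma$, with blocks $h_i$. After subtracting $\lambda\|\beta_0\|_q^q$ and dividing by $\sigma^2$, the objective becomes
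\[
H(h)=\tfrac12\|\bar w-Ah\|^2+\sum_{i=1}^NJ_{B_i}(h_i),\qquad
J_B(h)=\frac{\lambda}{\sigma^2}\big(\|B+\sigma\Sigma_0^{-1/2}h\|_q^q-\|B\|_q^q\big).
\]
We usually omit the index $B$. Subadditivity gives $|J(h)-J(h')|\le Ct^{2-q}\|h-h'\|^q$. The \emph{model} of $h\in\R^b$ is the support of $B+\sigma\Sigma_0^{-1/2}h$. Let $S=\supp B$, and let $P$ be the orthogonal projection onto $\Sigma_0^{1/2}\R^S$. Then $\bE\tr P=1-\theta_0$. Define
\[
\psi_a(h)=a^Th-\tfrac\kappa2\|h\|^2-J(h),\qquad f_\kappa(a)=\max_h\psi_a(h)\ge0.
\]
The function $f_\kappa$ is convex, and for almost every $a$ the maximizer is $\nabla f_\kappa(a)$. Let $\varphi_\nu$ be the density of $\nu z$, and let $\varphi_\nu^*(a)=\sup_{\|u\|\le1}\varphi_\nu(a+u)$.

\begin{lemma}\label{l1}
There is a compact interval $\cK$ around $\theta_0$ such that the following hold uniformly in $\kappa\in\cK$.
\begin{enumerate}
\item[(a)] Every maximizer satisfies $\|h-a/\kappa\|\le Ct$.
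\item[(b)] On the \emph{good ball} $\|a\|\le(1-\omega)\nu_0t$, the maximizer is unique, has model $S$, and is $C^1$ in $(a,\kappa)$. It satisfies $h=Pa/\kappa+O(\ell/\sigma)$, $\partial_ah=P/\kappa+O(\ell)$ and $\partial_\kappa h=-(\partial_ah)h$.
\item[(c)] Let $0<x\le1$ and $(1-\omega)\nu_0\le\nu\le2\nu_0$. With probability at least $x\gamma^{1+O(\omega)}$ over $(B,z)$, the point $a=\nu z$ satisfies $\|a\|\le2\nu_0t$ and
\begin{equation}\label{kink}
E_\zeta f_\kappa(a+x\zeta)\ge f_\kappa(a)+ctx .
\end{equation}
\item[(d)] Let $|\nabla^2f_\kappa|$ be the total variation of the Hessian measure. For fixed $k$ and $\theta_0/2\le\nu\le(1+\omega)\nu_0$,
\[
\int_{\|a\|\ge(1-3\omega)\nu_0t}\|a\|^k\varphi_\nu^*(a)\,\big(da+|\nabla^2f_\kappa|(da)\big)\le\gamma^{1-O(\omega)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Comparing $h$ with $a/\kappa$ gives $\frac\kappa2\|h-a/\kappa\|^2\le Ct^{2-q}\|h-a/\kappa\|^q$, which is (a). At a maximizer, each entry of $B+\sigma\Sigma_0^{-1/2}h$ solves a scalar thresholding problem. Its nonzero entries therefore have magnitude at least $c\sigma t$. In particular, maximizers with different models are at distance at least $ct$.

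(b) Let $q=0$. The input to $\eta_0$ is at distance $\sigma\|a\|/\kappa$ from $B$, and $\sigma\nu_0t/\theta_0=\Delta(\alpha)$. For small $\cK$ this distance is less than $\Delta(\lambda/\kappa)$, so $S$ is optimal in a neighborhood of the input. If some $T\ne S$ were also optimal, the quadratic polynomial $\cL_T-\cL_S$ would have a local, hence global, minimum equal to zero. But it is negative at $0$ if $T\subset S$, and at a suitable large vector supported on $T$ otherwise. Hence $h=Pa/\kappa$.

Let $q>0$. Put $u=\Sigma_0^{-1/2}h$ and $y=\|h-Ph\|$. The unit diagonal of $\Sigma_0$ gives $y\le\|u_{S^c}\|_1\le\|u_{S^c}\|_q$. Since $\|h\|\le Ct$, the coordinates in $S$ contribute $O(t\ell/\sigma)=o(1)$ to $J(h)$ and $J(Ph)$. Thus
\[
\psi_a(h)-\psi_a(Ph)\le\big[\|a\|y-\tfrac\kappa2y^2-(1-\tfrac\omega2)\lambda'y^q\big]-\tfrac\omega2\lambda'\|u_{S^c}\|_q^q+o(1).
\]
The tuning satisfies $\theta_0C_q(\lambda'/\theta_0)^{1/(2-q)}=\nu_0t$. By the scalar threshold formula, the bracket is nonpositive for small $\cK$. Nonzero entries of $u_{S^c}$ are at least $ct$, so $u_{S^c}=0$. On $\ran P\cap\{\|h\|\le Ct\}$ the function $J$ is smooth, with gradient $O(\ell/\sigma)$ and Hessian $O(\ell)$. Strong concavity and the implicit function theorem give (b).

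(c) For $B$ in a set of probability at least $c$, there is a unit ball inside $\{\|a\|\le(1+2\omega)\nu_0t\}$ on which no maximizer has model $S$. For $q=0$, take a pair $(B,v)$ that nearly attains $\Delta(\alpha)$ and use the strict inequality in its definition. For $q>0$, take $B=0$ and center the ball at $(1+\omega)\nu_0t$ times a column of $\Sigma_0^{1/2}$.

Call $a^*$ a tie if it has maximizers $h_1,h_2$ with different models. The set of $a$ at which a given model occurs is closed. Hence every segment from the unit ball at the origin to the ball just found contains a tie. Apply Fubini's theorem to a cylinder of parallel segments. The points of norm at most $(1+3\omega)\nu_0t$ that lie within $c'x$ of a tie then have volume at least $cc'x$. The density $\varphi_\nu$ is at least $\gamma^{1+O(\omega)}$ there. At such a point, the inequality $f_\kappa(a')\ge f_\kappa(a^*)+\max_jh_j^T(a'-a^*)$ gives
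\[
E_\zeta f_\kappa(a+x\zeta)\ge f_\kappa(a)-Ctc'x+x\|h_1-h_2\|/\sqrt{2\pi}.
\]
This is (\ref{kink}) when $c'$ is small.

(d) The Hessian measure is positive semidefinite, so it is controlled by its trace. By (a) and integration by parts, its mass on a unit cube centered at $a$ is at most $C(\|a\|+t)$. Now sum over cubes.
\end{proof}

Write $\tau=\tau_\star/\sigma$ and $\eta(x)=\nabla f_\theta(\theta x)$. System (\ref{rs}) becomes
\begin{equation}\label{rs2}
\tau^2=1+\bE\|\eta(\tau z)\|^2,\qquad \theta=1-\bE z^T\eta(\tau z)/\tau .
\end{equation}
By Lemma \ref{l1}(a,b), near $(\tau_0^2,\theta_0)$ the right sides converge uniformly to the contraction $(\tau^2,\theta)\mapsto(1+(1-\theta_0)\tau^2,\theta_0)$. They are continuous, so Brouwer's theorem gives a solution. Every solution in this neighborhood converges to $(\tau_0^2,\theta_0)$. Define
\[
H_\star=\tfrac12\theta^2\tau^2+\bE J(\eta(\tau z)),\qquad
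L(r,\nu,\kappa)=\nu r-\tfrac12\nu^2+\tfrac\kappa2(1-r^2)-\bE f_\kappa(\nu z).
\]
By the law of large numbers, $(F_p-F_\star)/\sigma^2$ and $\min H/n-H_\star$ differ by a term that vanishes as $p\to\infty$. The function $L$ is concave in $(\nu,\kappa)$. Equations (\ref{rs2}) say that $(\theta\tau,\theta)$ maximizes $L(\tau,\cdot,\cdot)$, and the maximum equals $H_\star$.

\begin{lemma}\label{l2}
Fix $K'$. There is $\iota>0$ with the following properties. If $|r-\tau|\le\iota$, then $L(r,\theta\tau,\kappa)\ge H_\star+c(r-\tau)^2$ for some $\kappa\in\cK$. For every other $r\in[1,K']$, $L(r,\nu,\kappa)\ge H_\star+c$ for some $\kappa\in\cK$ and $\nu\in[c,C]$.
\end{lemma}

\begin{proof}
Let $\nu=\theta\tau$, $Q(\kappa)=\bE\|\nabla f_\kappa(\nu z)\|^2$ and $Q_0(\kappa)=(1-\theta_0)\theta_0/\kappa^2$. We claim that $Q-Q_0$ has Lipschitz constant $o(1)$ on $\cK$. Take a smooth cutoff $\chi$ with bounded gradient, equal to $0$ for $\|a\|\le(1-3\omega)\nu_0t$ and to $1$ for $\|a\|\ge(1-2\omega)\nu_0t$. By Lemma \ref{l1}(b), the part of $Q$ weighted by $1-\chi$ has derivative $Q_0'+o(1)$. For the other part,
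\[
\int\chi\varphi_\nu\big(\|\nabla f_\kappa\|^2-\|\nabla f_{\kappa'}\|^2\big)
=-\int(f_\kappa-f_{\kappa'})\,\mathrm{div}\big(\chi\varphi_\nu\nabla(f_\kappa+f_{\kappa'})\big).
\]
Since $|f_\kappa-f_{\kappa'}|\le C|\kappa-\kappa'|(\|a\|+t)^2$, Lemma \ref{l1}(a,d) bounds this by $|\kappa-\kappa'|\gamma^{1-O(\omega)}$. This proves the claim.

From $\partial_\kappa L=\frac12(1-r^2+Q)$ and (\ref{rs2}),
\[
L(r,\nu,\kappa)-H_\star=-\tfrac\theta2(r-\tau)^2-\tfrac12(\kappa-\theta)(r^2-\tau^2)+\tfrac12\int_\theta^\kappa\big(Q(x)-Q(\theta)\big)dx.
\]
Take $\kappa=\theta-\theta_0^{3/2}(r-\tau)/(1-\theta_0)$. As $\sigma$ and $r-\tau$ tend to zero, the right side divided by $(r-\tau)^2$ tends to $\theta_0^2/(2-2\theta_0)>0$. This proves the first statement.

For the second, take $\nu=\kappa r/(\kappa+1-\theta_0)$. By Lemma \ref{l1}(a,b), $\bE f_\kappa(\nu z)\to(1-\theta_0)\nu^2/(2\kappa)$ uniformly. Hence
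\[
L\to\frac\kappa2+\frac{\kappa r^2}{2}\Big(\frac1{\kappa+1-\theta_0}-1\Big).
\]
At $\kappa=\theta_0$ this limit equals $\theta_0/2=\lim H_\star$. Its derivative in $\kappa$ there is $(1-\theta_0r^2)/2$, which is bounded away from zero. A small fixed change in $\kappa$ gives the result.
\end{proof}

Apply Lemma \ref{l2} to two solutions, in both orders. It shows that they have the same $\tau$. The maximizer of $L(\tau,\cdot,\cdot)$ is unique: the term $-\nu^2/2$ determines $\nu$, and the strict decrease of $Q$ determines $\kappa$. This proves part (a) of the proposition.

We next record a restricted eigenvalue bound. For a set $I$ of blocks, let $V_I=\{h:h_i\in\ran P_i\text{ for }i\notin I\}$. The singular values of a standard Gaussian $n\times k$ matrix, $k\le n$, lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. Since $\epsilon<\delta$, a union bound gives constants $\pi_0,K_0$ with the following property. With probability at least $1-e^{-cn}$, a standard Gaussian $n\times(p+2)$ matrix $Z$ satisfies
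\begin{equation}\label{re}
K_0^{-1}\|v\|\le\|Zv\|/\sqrt n\le K_0\|v\|\qquad\text{for all }|I|\le\pi_0N,\ v\in V_I\oplus\R^2 .
\end{equation}
In particular, the same bounds hold for $A$ on $V_I$.

For part (b), put $u=\hat\beta-\beta_0$. In this argument only, let $S=\supp\beta_0$, $T=\supp\hat\beta$ and $k=|S|$. Optimality gives $\lambda\|\hat\beta\|_q^q\le\frac12\|w\|^2+\lambda\|\beta_0\|_q^q$ and
\begin{equation}\label{basic}
\tfrac12\|Xu\|^2\le\|w\|\,\|Xu\|+\lambda(\|\beta_0\|_q^q-\|\hat\beta\|_q^q).
\end{equation}
For $q=0$, the first inequality gives $|T|\le k+C\sigma^2n$.

In case (i), consider a fixed set $T$ with $|T|\le(\epsilon+\delta)p/2$. The squared distance from $X\beta_0$ to $X\R^T$ is $\chi^2_{n-|T|}/n$ times the squared $\Sigma$-distance from $\beta_0$ to $\R^T$. The latter is at least $\lambda_{\min}(\Sigma_0)\mu^2|S\setminus T|$. The former exceeds a positive constant except with probability $4^{-p}$. A union bound gives $\|Xu\|^2\ge c_1|S\setminus T|$, with $c_1$ independent of $\lambda$. If $\lambda\le c_1/8$, then (\ref{basic}) gives $\frac18\|Xu\|^2+\lambda|T\setminus S|\le\|w\|^2$. Stability follows from (\ref{re}).

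In case (ii), fix a small $\iota$ and a large integer $K_1$. If $C$ is large, the same union bound shows that w.h.p.\ $\|Xv\|^2/\|v\|_\Sigma^2\in[1-\iota,1+\iota]$ for all $(K_1+1)k$-sparse $v\neq0$. For $q=0$, the vector $u$ is $3k$-sparse, and the last term of (\ref{basic}) is at most $\alpha\|u\|_\Sigma^2/(2\bar\alpha)$. Choosing $1-\iota>\alpha/\bar\alpha$ gives stability.

For $q>0$, use $|x|^q-|x+y|^q\le\min(|y|^q,|x|^{q-1}|y|)$ to obtain
\begin{equation}\label{basic2}
\|Xu\|^2\le4\|w\|^2+C\lambda\sqrt p\,\|u\|,\qquad \|u_{S^c}\|_q^q\le\|u_S\|_q^q+\|w\|^2/(2\lambda).
\end{equation}
As in Chartrand (2007), sort the entries of $u_{S^c}$ by magnitude into groups of size $K_1k$. The Euclidean norms of the groups after the first sum to at most $(K_1k)^{1/2-1/q}\|u_{S^c}\|_q$. Thus
\[
\|u\|\le C_1\big(\|Xu\|+(K_1k)^{1/2-1/q}\|u_{S^c}\|_q\big),
\]
where $C_1$ depends only on $\Sigma_0$. For large $K_1$, (\ref{basic2}) then gives $\|u\|\le C\|Xu\|+C\sqrt p\,(\sigma^2/\lambda)^{1/q}$. Since $\sigma^{2-q}\le\lambda\le\sigma$, the first inequality in (\ref{basic2}) yields $\|u\|\le C\sigma\sqrt p$. In case (iii), $\|u\|\le C\|Xu\|$ holds directly and the same conclusion follows. \qed

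\subsection{Proof of Proposition \ref{p2}: lower bound}

The following comparison reduces to Gordon's inequality when $d=0$.

\begin{lemma}\label{l3}
Let $\mathcal V$ be a set of unit vectors, and let $U:\mathcal V\to\R$ be bounded. Let the matrix $W$, with $n\ge2$ rows, and the vectors $\xi,g,\zeta$ be independent and standard Gaussian. Let $u_x(v)$ be the unit vector along $Y_x(v)=\sqrt x\,Wv+\sqrt{1-x}\,\xi$. Suppose that for each $x\in(0,1)$, with probability at least $1-\pi_n$,
\begin{equation}\label{angle}
\|u_x(v)-u_x(v')\|^2\ge c_0x\|v-v'\|^2\qquad\text{for all }v,v'\in\mathcal V.
\end{equation}
Then for all $\Lambda,m>0$ and $0\le d\le1/2$,
\begin{multline*}
E\inf_v\{\Lambda\|Wv\|+U(v)\}\ge\Lambda E\|\xi\|-m\Lambda^2\Big(\frac{d^2}{4c_0}+d\pi_n\Big)\\
-\frac1mE\log E_\zeta\exp\Big(m\sup_v\Big\{\Lambda(\sqrt{1-d}\,g+\sqrt d\,\zeta)^Tv-\frac{m\Lambda^2d}2-U(v)\Big\}\Big).
\end{multline*}
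\end{lemma}

\begin{proof}
By scaling, take $\Lambda=1$. By separability of the graph of $U$, we may take $\mathcal V$ finite. Put $d_x=d(1-x^2)$ and $e_x=1-x-d_x\ge0$. For $k>m$ define
\begin{gather*}
\mathcal Z_x=\sum_v\exp\Big(k\big\{-\|Y_x(v)\|+(\sqrt{e_x}\,g+\sqrt{d_x}\,\zeta)^Tv-U(v)\big\}\Big),\\
\Psi(x)=\frac1mE\log E_\zeta\mathcal Z_x^{m/k}-\frac{md_x}2 .
\end{gather*}
Given $(W,\xi,g)$, sample $\zeta$ from its law tilted by $\mathcal Z_x^{m/k}$, and then sample $v$ with the weights in $\mathcal Z_x$. Write $\langle\cdot\rangle_1$ for the full expectation over two samples $v,v'$ that share $\zeta$. Write $\langle\cdot\rangle_0$ when they use conditionally independent copies of $\zeta$. Put $D=1-v^Tv'$ and $D'=1-u_x(v)^Tu_x(v')$.

By Gaussian integration by parts, $Y_x$, $g$ and $\zeta$ contribute to $2\Psi'$, respectively,
\begin{gather*}
(k-m)\langle D(1-D')\rangle_1+m\langle D(1-D')\rangle_0,\\
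\dot e_x\big[(k-m)\langle D\rangle_1+m\langle D\rangle_0\big],\qquad
\dot d_x\big[m+(k-m)\langle D\rangle_1\big].
\end{gather*}
The Hessian of the norm does not appear, because the variance of $Y_x(v)$ does not depend on $x$. Since $\dot e_x+\dot d_x=-1$ and $\dot d_x=-2xd$,
\[
2\Psi'(x)=-(k-m)\langle DD'\rangle_1+m\langle D(2xd-D')\rangle_0 .
\]
The first term is nonpositive. Under (\ref{angle}),
\[
D(2xd-D')\le xD(2d-c_0D)\le xd^2/c_0 .
\]
Otherwise this expression is at most $4xd$. The event (\ref{angle}) does not involve $\zeta$, so the tilt does not change its probability. Therefore $\Psi(1)\le\Psi(0)+md^2/(4c_0)+md\pi_n$. Letting $k\to\infty$ proves the lemma.
\end{proof}

W.h.p.\ all columns of $X$ have norm between $1/2$ and $2$. Coordinatewise optimality then shows that nonzero entries of $\hat\beta$ have magnitude at least $c\sigma t$. The same holds for $\beta_0$. By stability, the two supports differ in at most $Cp/t^2$ places. Put $r(h)^2=1+\|h\|^2/n$. For some constant $K'$, every minimizer of $H$ lies w.h.p.\ in
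\[
\cH=\{h:r(h)\le K'\}\cap\bigcup_{|I|\le\pi_0N/2}V_I .
\]

Cover $\cH$ by finitely many slices $\cH_r=\{h\in\cH:r-\gamma^4\le r(h)\le r\}$. On one slice define
\[
y(h)=(r^2-\|h\|^2/n)^{1/2}\in[1,1+C\gamma^4],\qquad v(h)=r^{-1}\big(h/\sqrt n,\ y(h)\big),
\]
so that $v(h)$ is a unit vector. Let $W=[-\sqrt nA,\ \bar w]$, take $(\nu,\kappa)$ from Lemma \ref{l2}, and put $\Lambda=\nu r\sqrt n$. W.h.p.
\[
\tfrac12\|\bar w-Ah\|^2\ge\nu\sqrt n\,\|\bar w-Ah\|-\tfrac12n\nu^2\ge\Lambda\|Wv(h)\|-\tfrac12n\nu^2-C\gamma^4n .
\]
Any two unit vectors of the form $(\sqrt x\,v(h),\sqrt{1-x})$ lie in a common subspace covered by (\ref{re}), applied to $Z=[W,\xi]$. Their distance is therefore at most $2K_0^2$ times the distance between their normalized images. Hence (\ref{angle}) holds with $c_0=1/(4K_0^4)$ and $\pi_n\to0$.

Apply Lemma \ref{l3} with $U=\sum_iJ(h_i)$. In the supremum, write $\Lambda^2=\nu^2(\|h\|^2+ny^2)$ and add the nonnegative quantity $\frac\kappa2(n(r^2-1)-\|h\|^2)$. Then let $h\in\R^p$ and $y\in[1,2]$ vary freely. The expectation over $\zeta$ factorizes over the blocks and the last coordinate. The last coordinate contributes $o(n)$, because for a scalar $\zeta$ and $x>0$,
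\[
E\sup_{1\le y\le2}e^{xy\zeta-x^2y^2/2}=1+x/\sqrt{2\pi}.
\]
The infimum in Lemma \ref{l3} is $\Lambda$-Lipschitz in $W$, so its fluctuations are $O(\sqrt n)$. We conclude that w.h.p.
\begin{equation}\label{slice}
\inf_{\cH_r}H/n\ge L(r,\nu,\kappa)+\bE\,\Gamma(\nu\sqrt{1-d}\,z)-Cmd^2-C\gamma^4,
\end{equation}
where $\Gamma(a)=E_\zeta f_\kappa(a+\nu\sqrt d\,\zeta)-\Omega(a)$ and
\[
\Omega(a)=\frac1m\log E_\zeta\exp\Big(m\max_h\Big\{\psi_a(h)+\nu\sqrt d\,\zeta^Th-\frac{m\nu^2d}2\|h\|^2\Big\}\Big).
\]

We have $\Gamma\ge0$ everywhere. This is a weighted form of the inequality of Vitale (1996). To see it, use the Gaussian inequality of Bobkov and G\"otze (1999),
\[
E\exp\inf_y\big\{\Theta(y)+\tfrac12\|y-\zeta\|^2\big\}\le\exp E\Theta(\zeta),
\]
with $\Theta(y)=mf_\kappa(a+\nu\sqrt d\,y)$, together with $\inf_y\max_h\ge\max_h\inf_y$.

Near a tie there is a definite gain. Take $m=d^{-1/2}$, and suppose $\|a\|\le2\nu_0t$. We have both $\psi_a(h)\le f_\kappa(a)$ and $\psi_a(h)\le Ct^2-\kappa\|h\|^2/4$. Averaging these, with weight $1/(mt^2)$ on the second, gives
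\[
\psi_a(h)\le f_\kappa(a)+\frac Cm-\frac{\kappa\|h\|^2}{4mt^2}.
\]
The resulting Gaussian integral is explicit:
\[
\Omega(a)\le f_\kappa(a)+\frac Cm+\frac b{2m}\log\Big(1+\frac{2\nu^2t^2}\kappa\Big)\le f_\kappa(a)+C\sqrt d\log t .
\]
Thus $\Gamma(a)\ge\sqrt d$ whenever (\ref{kink}) holds with $x=\nu\sqrt d$.

If $|r-\tau|\le\iota$, then $\nu=\theta\tau\to\nu_0$. For small $d$, Lemma \ref{l1}(c) gives $\bE\Gamma\ge d\gamma^{1+C_2\omega}$ with $C_2$ absolute. The loss in (\ref{slice}) is $Cd^{3/2}+C\gamma^4$. The choice $\sqrt d=\gamma^{1+(C_2+1)\omega}$ leaves a net gain of $\gamma^{3+O(\omega)}$. For the other slices take $d=0$. By Lemma \ref{l2}, w.h.p.
\begin{equation}\label{lower}
H(h)/n\ge H_\star+c\,(r(h)-\tau)^2+\gamma^{3+O(\omega)}\qquad\text{for all }h\in\cH .
\end{equation}
This proves the lower bound. \qed

\subsection{Proof of Proposition \ref{p2}: upper bound}

\emph{The bandwidth.} For $0\le d\le\tau^2$ define
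\[
\eta^d(x)=E_\zeta\,\eta(x+\sqrt d\,\zeta),\quad
v_d(x)=E_\zeta\|\eta(x+\sqrt d\,\zeta)-\eta^d(x)\|^2,\quad
\cD(d)=\bE\,v_d(\sqrt{\tau^2-d}\,z).
\]
The Hermite expansion of $\eta$ shows that $\cD$ is continuous and nondecreasing. Also $\cD(0)=0$ and $\cD(\tau^2)\le\tau^2-1$. By convexity,
\[
E_\zeta f_\theta(\theta x+\theta\sqrt d\,\zeta)-f_\theta(\theta x)\le\theta\sqrt d\,E_\zeta\,\zeta^T\eta(x+\sqrt d\,\zeta)\le\theta\sqrt{d\,b\,v_d(x)}.
\]
Lemma \ref{l1}(c) therefore gives $\cD(d)\ge\sqrt d\,\gamma^{1+O(\omega)}>d$ for all sufficiently small $d>0$. From now on, $d$ denotes the largest root of $\cD(d)=d$. Then $0<d\le\tau^2-1$.

We claim that
\begin{equation}\label{dsmall}
d\le\gamma^{2-O(\omega)},\qquad |\theta-\theta_0|\le\gamma^{1-O(\omega)}.
\end{equation}
Put $x=\sqrt{\tau^2-d}\,z$ and $x'=x+\sqrt d\,\zeta$. Then $d\le\bE\|\eta(x')-\eta(x)\|^2$. By Lemma \ref{l1}(b), the event that $\theta x$ and $\theta x'$ both lie in the good ball contributes at most $(1-\theta_0+o(1))d$.

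The complementary event has probability at most $\gamma^{1-O(\omega)}$, and always $\|\eta(x')-\eta(x)\|\le C(t+\|\zeta\|)$. The part of this event on which $\sqrt d\|\zeta\|>1$ contributes at most $\sqrt d\,\gamma^{1-O(\omega)}$, by H\"older's inequality and $\Pr(\sqrt d\|\zeta\|>1)^\omega\le C\sqrt d$. On the remaining part, the segment from $\theta x$ to $\theta x'$ lies in the region of Lemma \ref{l1}(d). Bound one factor $\|\eta(x')-\eta(x)\|$ by $Ct$. Bound the expectation of the other by the translation inequality for functions of bounded variation. This gives $Ct\sqrt d\int\varphi^*_\nu\,d|\nabla^2f_\theta|$ over that region, where $\nu=\theta\sqrt{\tau^2-d}$. Altogether $(\theta_0-o(1))d\le\sqrt d\,\gamma^{1-O(\omega)}$, which is the first claim.

By Stein's identity, $1-\theta$ is the $\bE$-average of the Gaussian integral of the measure $\mathrm{div}\,\eta$. This measure has density $\tr P+O(\ell)$ on the good ball, and Lemma \ref{l1}(d) controls the rest. This gives the second claim.

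\emph{Message passing.} By Lemma \ref{l1}(a), $\eta(x)-x$ is bounded. Hence $\eta^d$ is Lipschitz, uniformly in $B$. Start from $\varrho^{-1}=0$ and an independent $x^0\sim N(0,(\tau^2-d)I_p)$. Applying $\eta^d$ block by block, iterate
\[
h^j=\eta^d(x^j),\qquad \varrho^j=\bar w-Ah^j+(1-\theta)\varrho^{j-1},\qquad x^{j+1}=h^j+A^T\varrho^j .
\]
We use Theorem 1 of Berthier et al.\ (2020). It applies to uniformly Lipschitz maps when the memory coefficient equals $\bE\,\mathrm{div}\,\eta^d(x^j)$. It states that pseudo-Lipschitz averages over the blocks of finitely many iterates converge in probability to their Gaussian expectations. The limiting $x^j$ are centered, independent of $B$, and have isotropic covariances given by
\[
\mathrm{Cov}(x^{i+1},x^{j+1})=1+\bE\,\eta^d(x^i)^T\eta^d(x^j)=\lim_{p\to\infty}(\varrho^i)^T\varrho^j/n ,
\]
with $x^0$ independent of the rest.

Since $1+\bE\|\eta^d(\sqrt{\tau^2-d}\,z)\|^2=\tau^2-\cD(d)=\tau^2-d$, every $x^j$ has limiting variance $\tau^2-d$. By (\ref{rs2}), the required memory coefficient is then exactly $1-\theta$. Write $\mathrm{Cov}(x^j,x^{j+1})=\tau^2-d_j$. Then $d_0=\tau^2$ and $d_{j+1}=\cD(d_j)$, so $d_j$ decreases to $d$; compare Bolthausen (2014). Thus $\lim_p\|\varrho^j-\varrho^{j-1}\|^2/n\to0$ as $j\to\infty$. Fix a large $j$ and write $x=x^j$. W.h.p.
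\begin{equation}\label{resid}
\|\bar w-A\eta^d(x)\|^2/n\le\theta^2(\tau^2-d)+\gamma^4 .
\end{equation}

\emph{Rounding.} Let $I=\{i:\|\theta x_i\|>(1-2\omega)\nu_0t\}$. W.h.p.\ $|I|\le\varpi N$, where $\varpi=\gamma^{1-O(\omega)}$. Using fresh independent vectors $\zeta_i$, define
\[
\begin{array}{lll}
\bar h_i=\eta^d(x_i),& e_i=\eta(x_i+\sqrt d\,\zeta_i)-\bar h_i&\quad(i\in I),\\
\bar h_i=P_i\eta^d(x_i),& e_i=0&\quad(i\notin I).
\end{array}
\]
For $i\notin I$, the point $\theta(x_i+\sqrt d\,\zeta)$ leaves the good ball with probability at most $e^{-ct^2/d}\le\gamma^{20}$. Lemma \ref{l1}(a,b) then gives
\[
\|\bar h_i-\eta^d(x_i)\|\le\gamma^4,\qquad |v_d(x_i)-d\tr P_i|\le C\ell d+\gamma^4 .
\]
Since $n^{-1}\sum_iv_d(x_i)\to d$, subtracting the blocks outside $I$ yields
\begin{equation}\label{emass}
E_\zeta\|e\|^2/n\le d\,(\theta_0+\gamma^{1-O(\omega)})+C\gamma^4 .
\end{equation}
Moreover, for $i\notin I$ and any centered random vector $e_i'\in\ran P_i$,
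\begin{equation}\label{pen}
EJ(\bar h_i+e_i')\le E_\zeta J(\eta(x_i+\sqrt d\,\zeta))+C\ell\,(d+E\|e_i'\|^2)+\gamma^4 .
\end{equation}
For $q=0$, this holds because $J\le0$ on $\ran P_i$ and $J(\eta)=0$ on the good ball. For $q>0$, expand both sides around $\bar h_i$. Use $|1+y|^q\le1+qy+2y^2$ on the left and the Hessian bound $O(\ell)$ on the right. The linear terms have mean zero.

\emph{Refitting.} Let $U_I=\bigoplus_{i\notin I}\ran P_i$, and let $\Pi_I$ be the projection onto $(AU_I)^\perp$. Define $e'\in U_I$ by $A(e+e')=\Pi_IAe$. The vector $e'$ is linear in $e$, so it is centered. By (\ref{re}), $\|e'\|\le C\|e\|$.

Let $A_i$ consist of the columns of $A$ in block $i$. W.h.p., simultaneously for all sets with $|I|\le\varpi N$ and all $i\in I$,
\begin{equation}\label{lev}
\|\Pi_IA_i\|_{\rm op}^2\le\theta_0+C\varpi\log(1/\varpi).
\end{equation}
Indeed, for fixed $I$ and $i$, the projection $\Pi_I$ is the orthogonal sum of $\Pi_{\{i\}}$ and $\Pi_I-\Pi_{\{i\}}$. Both are independent of $A_i$. The first has rank $\theta_0n+o(n)$, so $\max_i\|\Pi_{\{i\}}A_i\|_{\rm op}^2\to\theta_0$ as $p\to\infty$. For the second, $n\|(\Pi_I-\Pi_{\{i\}})A_i\|_F^2$ is chi-squared with at most $b^2\varpi N$ degrees of freedom. A union bound over at most $N(e/\varpi)^{\varpi N}$ pairs $(I,i)$ gives (\ref{lev}).

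Given the data, the $e_i$ are independent and centered. Therefore
\[
E_\zeta\|\bar w-A(\bar h+e+e')\|^2=\|\bar w-A\bar h\|^2+\sum_{i\in I}E_\zeta\|\Pi_IA_ie_i\|^2 .
\]
Combining (\ref{resid})--(\ref{lev}), we obtain w.h.p.
\begin{align*}
\min H/n&\le E_\zeta H(\bar h+e+e')/n\\
&\le\tfrac12\theta^2(\tau^2-d)+\tfrac12d\,(\theta_0+\gamma^{1-O(\omega)})^2+\bE J(\eta(\tau z))+C\ell d+C\gamma^4 .
\end{align*}
By (\ref{dsmall}), the terms of order $d$ cancel up to $d\gamma^{1-O(\omega)}$. Hence $\min H/n\le H_\star+\gamma^{3-O(\omega)}$. \qed

\subsection{Proof of Proposition \ref{p3}}

The estimates in Lemmas \ref{l1} and \ref{l2} are uniform when $\alpha$ or $s$ ranges over a compact interval. Hence, for all $\lambda\in[\lambda_1,\lambda_2]$, we have $H_\star=\min_r\max_{\nu,\kappa}L$ over fixed compact neighborhoods of $\tau_0$ and $(\nu_0,\theta_0)$. At fixed $\sigma$, the function $L$ is continuously differentiable in $\lambda$, with derivative $\bE J(\nabla f_\kappa(\nu z))/\lambda$. Thus $H_\star$ is Lipschitz in $\lambda$.

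Fix $\lambda$ and freeze $r$ at its optimal value. The resulting maximum over $(\nu,\kappa)$ bounds $H_\star$ from above and equals it at $\lambda$. Its maximizer at $\lambda$ is unique, so it is differentiable there by Danskin's theorem. It follows that $H_\star'=\bE J(\eta(\tau z))/\lambda$ almost everywhere. Equivalently, $F_\star'=M_\star/\delta$.

The function $F_p$ is concave in $\lambda$, with $F_p'=\|\hat\beta\|_q^q/n$ almost everywhere. Up to a term that vanishes as $p\to\infty$, the integral in the proposition is therefore
\[
\delta\big[(F_p-F_\star)(\lambda_2)-(F_p-F_\star)(\lambda_1)\big].
\]
By Proposition \ref{p2}, the endpoint with the larger error level dominates. This gives both bounds.

Now suppose that the empirical law converged for almost every $\lambda$. For $q=0$, the nonzero entries of $\hat\beta$ and $\hat B$ are bounded away from zero, so $\|\hat\beta\|_0/p\to M_\star$. Bounded convergence would make the integral vanish, which is a contradiction. For $q>0$, the larger error level belongs to $\lambda_1$, so the integral is w.h.p.\ below a negative constant. But weak convergence gives $(M_\star-\|\hat\beta\|_q^q/p)_+\to0$ in probability. Bounded convergence again gives a contradiction. \qed

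\subsection{Proof of Proposition \ref{p4}}

By (\ref{lower}) and the upper bound in Proposition \ref{p2}, every minimizer satisfies $|r(h)-\tau|\le\gamma^{3/2-O(\omega)}$ w.h.p. Since $R_p=(n/p)\sigma^2(r(h)^2-1)$, this proves the first assertion.

Let $q=0$. For a noise level $\varsigma>0$, put
\[
\cE(\varsigma,\alpha)=b^{-1}E\|\eta_0(B+\varsigma\Sigma_0^{-1/2}z,\alpha)-B\|_{\Sigma_0}^2-\epsilon\varsigma^2 .
\]
We claim that if $\varsigma\to0$ and $\alpha_\varsigma\to\alpha\in[0,\infty]$, then
\begin{equation}\label{ld}
\cE(\varsigma,\alpha_\varsigma)=\exp\big(-(\Delta(\alpha)^2+o(1))/(2\varsigma^2)\big),
\end{equation}
where $\Delta(0)=\Delta(\infty)=0$.

Multiply all vectors by $\Sigma_0^{1/2}$, and let $P_T$ be the projection onto the span of the coordinates in $T$. Put $x=\varsigma z$ and $v=B+x$, and let $T$ be the selected set. Then $b\,\cE=E\,\Xi$, where
\[
\Xi=\|P_Tv-B\|^2-\|P_Sx\|^2 .
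\]
We have $|\Xi|\le C+\|x\|^2$, and $\Xi=0$ when $T=S$. This gives the upper bound in (\ref{ld}). For the lower bound we must exclude cancellation.

Let $0<\alpha<\bar\alpha$. Suppose that $T\ne S$ is optimal at a point with $\|x\|\le\Delta(\alpha)$. The set $S$ is optimal throughout this ball, so $x$ maximizes $\cL_S-\cL_T$ over the ball. The Lagrange condition reads $(P_T-P_S)v=kx$ with $k\ge0$. This vector is nonzero, because the optimal fits $P_Tv$ and $P_Sv$ have supports exactly $T$ and $S$. Therefore
\[
\Xi=\|P_Sx+kx\|^2-\|P_Sx\|^2=2k\|P_Sx\|^2+k^2\|x\|^2>0 .
\]
By compactness, there is $\iota>0$ such that $\Xi\ge\iota$ whenever $T\ne S$, $\|x\|\le\Delta(\alpha)+\iota$ and $|\alpha_\varsigma-\alpha|\le\iota$. Errors occur on relatively open sets of $(B,x)$ with $\|x\|$ arbitrarily close to $\Delta(\alpha)$. The region $\|x\|>\Delta(\alpha)+\iota$ contributes exponentially less. This proves (\ref{ld}) in this case.

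For the remaining cases, put $x_0=\frac12\mu\lambda_{\min}(\Sigma_0)^{1/2}$. When $\|x\|\le x_0$, we have $\Xi\ge0$ if $T\supset S$, and $\Xi\ge3x_0^2$ otherwise. It suffices to find open sets, arbitrarily near $x=0$, on which $\Xi$ stays above a positive constant. If $\alpha=0$, take $B=0$, for which $\Xi\ge\|x\|^2-2b\alpha_\varsigma$. If $\alpha\ge\bar\alpha$, take $B$ near a point attaining $\bar\alpha$, and $v$ near $(1-\iota)B$ with $\iota$ small. A smaller set then beats every superset of $S$. This completes the proof of (\ref{ld}).

The first equation of (\ref{rs}) reads $\theta_0\tau_\star^2=\sigma^2+\cE(\tau_\star,\lambda/\theta)/\delta$. By (\ref{ld}),
\[
R_\star-\frac{\delta\epsilon}{\delta-\epsilon}\sigma^2=\frac{\cE(\tau_\star,\lambda/\theta)}{\theta_0}=\gamma^{1+o(1)} .
\]
This dominates $|R_p-R_\star|$, which proves (a).

Applying (\ref{ld}) along subsequences gives $\inf_\alpha\cE(\varsigma,\alpha)=\exp(-(\mu_\star^2+o(1))/(2\varsigma^2))$. The infimum is continuous in $\varsigma>0$, because the risks are Gaussian integrals with a common quadratic envelope. Hence the lowest root of $\theta_0\varsigma^2=\sigma^2+\inf_\alpha\cE(\varsigma,\alpha)/\delta$ satisfies $\theta_0\tau_l^2/\sigma^2\to1$. Substituting this into the equation gives (b). \qed

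\subsection{Proof of Proposition \ref{p5}}

We keep the notation of the previous proof and compute the distance from $B$ to $\{\cL_T<\cL_S\}$. If $T\supsetneq S$, it is $\sqrt{2\alpha|T\setminus S|}$. If $T\subsetneq S$, it is $(\|B-P_TB\|-\sqrt{2\alpha|S\setminus T|})_+$. Otherwise $S$ and $T$ are different singletons. The boundary then consists of the bisectors of two lines at angle $\arccos\rho$, and the distance is $\|B\|\sqrt{(1-\rho)/2}$. Minimizing over $B$ and writing $k=\sqrt{2\alpha}$ gives
\[
\Delta(\alpha)=\Big(\min\big\{k,\ \mu\sqrt{1-\rho^2}-k,\ \mu_2-\sqrt2\,k,\ \mu\sqrt{(1-\rho)/2}\big\}\Big)_+ .
\]
The minimum of the first three terms has largest value $\min\{\frac12\mu\sqrt{1-\rho^2},\ \mu_2/(1+\sqrt2)\}$. The fourth term is at least $\frac12\mu\sqrt{1-\rho^2}$, so it does not affect the maximum. For positive signals, $\mu_2=\mu\sqrt{2+2\rho}$. If $\pm\mu\in\supp G$, then $\mu_2=\mu\sqrt{2-2\rho}$, and the two candidates agree when $\sqrt{1+\rho}=4-2\sqrt2$. This is $\rho=23-16\sqrt2$. \qed

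\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bereyhi, A., R. M\"uller, and H. Schulz-Baldes (2017). Replica symmetry breaking in compressive sensing. arXiv:1704.08013.

Berthier, R., A. Montanari, and P.-M. Nguyen (2020). State evolution for approximate message passing with non-separable functions. \emph{Information and Inference} 9, 33--79. arXiv:1708.03950.

Bobkov, S. G. and F. G\"otze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1--28.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 333--366.

Chartrand, R. (2007). Exact reconstruction of sparse signals via nonconvex minimization. \emph{IEEE Signal Process. Lett.} 14, 707--710.

de Almeida, J. R. L. and D. J. Thouless (1978). Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A} 11, 983--990.

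Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 84--106.

Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 1--12.

Huang, H., P. Zeng, and Q. Yang (2022). Phase transition and higher order analysis of $L_q$ regularization under dependence. arXiv:2211.10541.

Ji, P. and J. Jin (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. \emph{Ann. Statist.} 40, 73--103.

Jin, J., C.-H. Zhang, and Q. Zhang (2014). Optimality of graphlet screening in high dimensional variable selection. \emph{J. Mach. Learn. Res.} 15, 2723--2772.

Kabashima, Y., T. Wadayama, and T. Tanaka (2009). A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization. \emph{J. Stat. Mech.}, L09003.

Liu, S. X., T. Adhikari, and P. Pandit (2026). Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.

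Rangan, S., A. K. Fletcher, and V. K. Goyal (2012). Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 58, 1902--1923.

Stojnic, M. (2013). Lifting $\ell_q$-optimization thresholds. arXiv:1306.3976.

Toninelli, F. L. (2002). About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model. \emph{Europhys. Lett.} 60, 764--767.

Vilucchio, M., Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala (2025). Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.

Vitale, R. A. (1996). The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24, 2172--2178.

Weng, H., A. Maleki, and L. Zheng (2018). Overcoming the limitations of phase transition by higher order analysis of regularization techniques. \emph{Ann. Statist.} 46, 3099--3129.

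Zheng, L., A. Maleki, H. Weng, X. Wang, and T. Long (2017). Does $\ell_p$-minimization outperform $\ell_1$-minimization? \emph{IEEE Trans. Inform. Theory} 63, 6896--6935.

\endgroup
\end{document}
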